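# Geometric Data Reuse in Policy Optimization with Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization methods save samples by reweighting old trajectories, and must collect new ones once the importance weights become too variable. For the softmax update, Zanette, Cheng and Agarwal (2021) prove that a batch stays usable for a fixed number of iterations. This leads to about $\sqrt K$ batches over $K$ iterations. We ask how long a batch really lasts.

We show that staleness is governed by the regret accumulated since the batch was collected. With an accurate critic, data from iteration $j$ last for a further $\Theta(j(1-\gamma)/\ln|\mathcal A|)$ iterations in the worst case. For the usual step sizes, $\Theta(\ln|\mathcal A|\ln K/(1-\gamma))$ batches are therefore necessary and sufficient. Pooling the batches reduces this overhead to its square root, which is also tight. As an application, we give a solver that retains the transfer error guarantee and, when the model is well specified, automatically collects only polylogarithmically many batches.

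## 1. Introduction

Monte Carlo critics tolerate model misspecification well, but they need trajectories from the policy being evaluated. Importance sampling relaxes this requirement as long as that policy stays close to the one that produced the data. The cost of such a method depends on how fast its trajectory distribution moves.

The closest work to ours is the COPOE algorithm of Zanette et al. (2021). Its inner solver runs $K$ softmax updates with step size $\eta\propto1/\sqrt K$. Each update changes the log-probabilities by $O(\eta)$, so a batch can be reused about $1/\eta$ times. The solver therefore draws about $\sqrt K\approx1/\epsilon$ batches. This factor is the whole gap between its $\widetilde O(1/\epsilon^3)$ sample complexity and $1/\epsilon^2$, and the authors attribute it to the variance of importance sampling. Later analyses also use windows of length proportional to $1/\eta$ (Li et al., 2023; Liu et al., 2023; Levy et al., 2026).

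These arguments allow the policy to move at full speed forever. But the policy is improving in a fixed MDP, where the room for improvement is limited. *How long can softmax policy optimization reuse a batch?* We answer this question up to constants, in three steps.

- **Regret controls reuse.** The moments of the importance weight are bounded in terms of the suboptimality accumulated between the two iterates. The key fact is an exponential tail for the sum of advantages along a trajectory, with no extra horizon factor.
- **Windows grow geometrically.** Suboptimality decays as $1/k$, so a batch lasts for a fixed fraction of the elapsed time. We determine this fraction and prove a matching lower bound.
- **Mixtures save a square root.** A mixture of iterates covers the whole run much more cheaply. This result needs only average bounds on the critic error.

**Theorem (informal).** *Let $H=1/(1-\gamma)$, and suppose that the critic error is at most $1/(\eta K)$. Then $O(H\ln|\mathcal A|\ln K)$ batches keep the second moment of every importance weight at most $2$. A single mixture of iterates gives second moments $O(\sqrt{H\ln|\mathcal A|\ln K})$. Neither bound can be improved in general, even with an exact critic.*

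Some accuracy assumption is necessary. We show that a critic with zero transfer error can still force $\Omega(\sqrt K)$ batches.

## 2. Preliminaries

Consider a discounted MDP with countably many states, a finite action set with $|\mathcal A|\ge2$, rewards $r\in[0,1]$ and initial state $s_0$. Let $H=1/(1-\gamma)$. We write $V^\pi,Q^\pi,A^\pi$ for the value, action value and advantage of a policy, and $V^\star$ for the optimal value. We abbreviate $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $Pg(s,a)=\mathbb E[g(s')\mid s,a]$.

Let $d^\pi_s$ be the normalized discounted state occupancy from $s$. The performance difference lemma (Kakade and Langford, 2002) states that
$$(V^{\pi'}-V^\pi)(s)=H\,\mathbb E_{s'\sim d^{\pi'}_s}A^\pi(s',\pi').\tag{1}$$

**Iterates.** Start from the uniform policy $\pi_0$ and update
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\,e^{\eta\widehat Q_k(s,a)}.\tag{2}$$
The critics $\widehat Q_k$ are arbitrary bounded functions. We write $V_k,Q_k,A_k$ for the true quantities of $\pi_k$, and set
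$$G_k=\|V^\star-V_k\|_\infty,\qquad e_k(s)=\max_a|\widehat Q_k-Q_k|(s,a),\qquad \zeta_k=\sup_s e_k(s).$$

**Rollouts.** A rollout $(s_1,a_1,\dots,s_T,a_T)$ stops after each action with probability $1-\gamma$. We write $\mathbb E^\pi_s$ for expectation over a rollout of $\pi$ from $s_1=s$. The importance weight from iterate $j$ to iterate $k$ is
$$W_{j,k}=\prod_{h=1}^T\frac{\pi_k(a_h|s_h)}{\pi_j(a_h|s_h)}.$$

**Definition (Serving).** Iterate $j$ *serves* iterate $k$ at level $C$ if $\sup_s\mathbb E_s^{\pi_j}W_{j,k}^2\le C$.

## 3. Algorithm

Our bounds on the weights hold for any sequence of critics. We apply them in the optimization setting discussed by Zanette et al. (2021), where a good sampling distribution is given.

The learner has features $\phi(s,a)\in\mathbb R^d$ and can start rollouts from a state-action distribution $\rho$ whose feature covariance is known and invertible. After a linear change of coordinates, $\mathbb E_\rho\phi\phi^\top=I$. We assume $\|\phi(s,a)\|_2^2\le B$ everywhere. The least squares fit of $Q^\pi$ under $\rho$ is then $w^\pi=\mathbb E_\rho[\phi Q^\pi]$.

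The solver below follows the one in COPOE, but replaces the fixed window with a test.

> **Algorithm 1** (parameters $\eta,K,n,\ell,\xi$)
>
> Set $v_0=0$. For $k=0,\dots,K-1$, let $\pi_k(a|s)\propto e^{\phi(s,a)^\top v_k}$ and do the following.
>
> 1. If the stored batch was collected with $\pi_j$, give each of its rollouts the weight
> $$\omega=\mathbf 1\{T\le\ell\}\,\min\Big\{2,\ \prod_{h=2}^T\frac{\pi_k(a_h|s_h)}{\pi_j(a_h|s_h)}\Big\}.$$
> 2. If $k=0$, or if the average of $\omega$ is below $1-3\xi$, replace the batch with $n$ rollouts that start at $(s_1,a_1)\sim\rho$ and then follow $\pi_k$. Recompute the weights.
> 3. Let $\widehat w_k$ be the batch average of $H\,\omega\,r(s_T,a_T)\,\phi(s_1,a_1)$. Set $v_{k+1}=v_k+\eta\widehat w_k$.
>
> Return the uniform mixture of $\pi_0,\dots,\pi_{K-1}$.

This is update (2) with $\widehat Q_k=\phi^\top\widehat w_k$. Unclipped weights have mean one, so the test measures the probability mass lost by clipping. This way of certifying the bias is due to Bottou et al. (2013).

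## 4. Main Results

**Theorem 1 (Regret controls reuse).** *Let $\theta_i=\eta\max\{4G_i,\,2\sqrt H\zeta_i\}$. If $j\le k$, $p\ge1$ and $p\sum_{i=j}^{k-1}\theta_i\le1$, then*
$$\sup_s\ \mathbb E^{\pi_j}_sW_{j,k}^p\le2 .$$

**Theorem 2 (Geometric windows).** *Suppose that $1/K\le\eta\le1/H$ and that $\zeta_i\le1/(\eta K)$ for all $i<K$. Let $\nu=H(\ln|\mathcal A|+4)$ and $p\ge1$. The conclusion of Theorem 1 holds whenever $j\le k<K$ and*
$$k-j\le\frac{j+1}{4p\nu}.$$
*A rule that collects a new batch only after this window has expired uses at most $1+5p\nu\ln K$ batches.*

Reaching accuracy $\epsilon$ takes $\eta K\approx H\ln|\mathcal A|/\epsilon$. The hypothesis then asks for critic error about $\epsilon/(H\ln|\mathcal A|)$. This is within a factor $\ln|\mathcal A|$ of what the usual sup-norm analysis needs for $\epsilon$-optimality.

**Theorem 3 (Lower bounds).** *Let $\gamma\ge2/3$, $\eta\le1/H$ and $C\ge1$.*

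*(a) Let $k_0=\lceil2\ln(2|\mathcal A|H)/\eta\rceil<K$ and $x=3(5+\ln C)/(H\ln|\mathcal A|)$. There is a finite MDP on which, with exact critics, iterate $j$ serves an iterate $k\in[k_0,K)$ at level $C$ only if $|j-k|\le xk$. If $x\le1/2$, serving all $k<K$ requires at least*
$$\frac{H\ln|\mathcal A|\,\ln(K/k_0)}{12(5+\ln C)}$$
*different iterates.*

*(b) Let $0<\zeta\le H/2$. There are a two-action MDP and critics with $\zeta_i\le\zeta$ such that $j$ serves $k$ at level $C$ only if $|j-k|\le3/(\eta\zeta\sqrt H)$, for all $j,k<K$. These critics are exact at every state that the optimal policy visits from $s_0$.*

If $\eta$ is constant or proportional to $1/\sqrt K$, then $\ln(K/k_0)=\Theta(\ln K)$ for large $K$, and part (a) matches Theorem 2. The lower bound holds even if the learner may keep all past batches or borrow from future ones.

We next allow batches to be pooled. Fix a distribution $\rho_0$ of starting states, and let $P_k$ be the resulting law of a rollout of $\pi_k$. For a behavior law $\mu$, the second moment of the weight is $\chi(P_k,\mu)=\sum_\tau P_k(\tau)^2/\mu(\tau)$. When $\mu$ is a mixture of iterates, the transition probabilities cancel in $P_k/\mu$, so the weight is computable.

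**Theorem 4 (Mixtures).**

*(a) For any $\eta>0$ and any critics, define $R=\sum_{k<K}\mathbb E_{\rho_0}(V^\star-V_k)$, $\sigma_k^2=\mathbb E_{s\sim d^{\pi_{k+1}}_{\rho_0}}e_k(s)^2$ and*
$$S=1+\sqrt{\frac{\ln(eK)}2\Big(\eta R+\frac{H\eta^2}2\sum_{k<K}(k+1)\sigma_k^2\Big)}.$$
*Some mixture $\mu$ of $P_0,\dots,P_K$ has $\max_{k\le K}\chi(P_k,\mu)\le S+1$. Moreover, the uniform mixtures $\mu_k$ of $P_0,\dots,P_k$ satisfy*
$$\sum_{k=0}^K\frac{\chi(P_k,\mu_k)}{k+1}\le\big(2+\ln(K+1)\big)S.$$
*Under the hypotheses of Theorem 2, $S\le1+\sqrt{\nu\ln(eK)/2}$.*

*(b) Let $|\mathcal A|=2^L$ and $\eta\le1/H$. Let $J\ge1$ be an integer with $2^{J+1}L\le\eta K$ and $3600J\le L\lfloor H/2\rfloor$. There is an MDP on which, with exact critics, every law $\mu$ has $\max_{k\le K}\chi(P_k,\mu)\ge c\sqrt{HLJ}$, where $c>0$ is universal.*

For the usual step sizes we can take $J\asymp\ln K$, so the two parts match as long as $\ln K\lesssim H\ln|\mathcal A|$. Part (a) involves only the regret and the mean squared critic error along the iterates.

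Our last result concerns Algorithm 1. Following Zanette et al. (2021), define the transfer error for a comparator $\widetilde\pi$ by
$$\mathcal E_k=\tfrac12\,\mathbb E_{s\sim d^{\widetilde\pi}_{s_0},\,a\sim\mathrm{Unif}(\mathcal A)}\big(\phi^\top w^{\pi_k}-Q_k\big)^2,\qquad\sqrt{\mathcal E}=\frac1K\sum_{k<K}\sqrt{\mathcal E_k}.$$

**Theorem 5 (Sample complexity).** *Let $\epsilon,\delta\in(0,1)$ and use the parameters of Section 5.3. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\frac1K\sum_{k<K}(V^{\widetilde\pi}-V_k)(s_0)\le\epsilon+2H\sqrt{2|\mathcal A|\mathcal E},$$
*and it collects*

- *at most $\widetilde O(\sqrt BH^{5/2}\ln|\mathcal A|/\epsilon)$ batches in every MDP;*
- *at most $\widetilde O(H\ln|\mathcal A|)$ batches if $\|\phi^\top w^{\pi_k}-Q_k\|_\infty\le1/(2\eta K)$ for all $k$, as in a linear MDP.*

*Each batch has $\widetilde O(dB^2H^4\ln^2|\mathcal A|/\epsilon^2)$ rollouts. Here $\widetilde O$ hides logarithms of $B,H,\ln|\mathcal A|,1/\epsilon$ and $1/\delta$.*

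**Comparison with earlier windows.** For critics in $[0,H]$, the arguments of Zanette et al. (2021) and Liu et al. (2023) give a window of about $1/(\eta H^2)$. The concentration argument of Levy et al. (2026) gives about $1/(\eta H^{3/2})$. Theorem 1 recovers the latter from the trivial bounds $G_i,\zeta_i\le H$, and Theorem 3(b) shows that it is optimal for arbitrary bounded critics. For accurate critics, Theorem 2 reduces the number of batches from linear in $\eta K$ to logarithmic in $K$.

**Comparison with the COPOE solver.** That solver uses $\widetilde O(1/\epsilon^3)$ samples whether or not the model is well specified. Algorithm 1 has the same transfer error term and the same worst-case dependence on $\epsilon$. It improves to $\widetilde O(1/\epsilon^2)$ on a well-specified model without being told which case holds. The rate $1/\epsilon^2$ is already known for approximate policy iteration on such models (Lattimore et al., 2020). Theorem 5 shows that the variance of importance sampling does not prevent the softmax solver from reaching it.

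## 5. Technical Analysis

Let $\widehat A_i(s,a)=\widehat Q_i(s,a)-\widehat Q_i(s,\pi_i)$. At a state $s$, let $D_i(s)=\mathrm{KL}(\pi_i\|\pi_{i+1})$ and $D_i'(s)=\mathrm{KL}(\pi_{i+1}\|\pi_i)$. Taking logarithms in (2) gives
$$\eta\widehat A_i(s,a)=\ln\frac{\pi_{i+1}(a|s)}{\pi_i(a|s)}+D_i(s),\qquad D_i(s)=\ln\mathbb E_{a\sim\pi_i}e^{\eta\widehat A_i(s,a)}\ge0.\tag{3}$$

### 5.1 Moments of the weights (Proof of Theorem 1)

Each advantage is at most the suboptimality $G$, so the obvious bound on their sum along a rollout is about $HG$. The next lemma removes the factor $H$.

**Lemma 6 (Exponential moment of the advantages).** *Let $\pi$ be a stationary policy with $\|V^\star-V^\pi\|_\infty\le G$. If $\lambda\ge0$ and $\lambda G<1$, then for every $s$,*
$$\mathbb E^\pi_s\exp\Big(\lambda\sum_{h=1}^TA^\pi(s_h,a_h)\Big)\le\frac1{1-\lambda G}.$$

*Proof.* Let $g=V^\star-V^\pi$, $b=1/(1-\lambda G)$ and $\psi(y)=e^{-y}(1+by)$. Then $\psi'(y)=be^{-y}(\lambda G-y)$. So $\psi$ is concave on $[0,\lambda G]$ and is maximized at $\lambda G$. It follows that $\bar\psi(y)=\psi(\min\{y,\lambda G\})$ is a concave majorant of $\psi$ on $[0,\infty)$.

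Fix $s$, and put $x=\lambda g(s)$ and $y_a=\lambda(V^\star(s)-Q^\pi(s,a))$. Then
$$\lambda A^\pi(s,a)=x-y_a,\qquad \mathbb E_{a\sim\pi}\,y_a=x\le\lambda G,\qquad y_a\ge\lambda\gamma Pg(s,a)\ge0.$$
The last property uses $V^\star(s)\ge Q^\star(s,a)$. Let $M=1+b\lambda g$. By Jensen's inequality,
$$\mathbb E_{a\sim\pi}\Big[e^{\lambda A^\pi(s,a)}\big(1-\gamma+\gamma PM(s,a)\big)\Big]\le e^x\,\mathbb E_{a\sim\pi}\psi(y_a)\le e^x\bar\psi(x)=M(s).$$

Let $m_t(s)$ be the expectation in the lemma restricted to the event $T\le t$. Then $m_0=0$ and
$$m_{t+1}(s)=\mathbb E_{a\sim\pi}\big[e^{\lambda A^\pi(s,a)}(1-\gamma+\gamma Pm_t(s,a))\big].$$
By induction, $m_t\le M\le1+b\lambda G=b$. Monotone convergence finishes the proof. ∎

**One update.** An update with $\theta_i=0$ leaves the policy unchanged, so assume $\theta_i>0$ and set $\lambda=\eta/\theta_i$. Write $\widehat A_i=A_i+Z$. At each state, $Z$ has mean zero under $\pi_i$ and ranges over an interval of length at most $2\zeta_i$. Hoeffding's lemma gives
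$$\mathbb E_{a\sim\pi_i}e^{2\lambda Z}\le e^{2\lambda^2\zeta_i^2}\le e^{1/(2H)}.$$
Conditioning on $T$, we obtain
$$\mathbb E_s^{\pi_i}e^{2\lambda\sum_hZ(s_h,a_h)}\le\mathbb E\,e^{T/(2H)}=\frac1{1-H(1-e^{-1/(2H)})}\le2.$$
Since $2\lambda G_i\le1/2$, Lemma 6 also gives $\mathbb E_s^{\pi_i}e^{2\lambda\sum_hA_i(s_h,a_h)}\le2$. By (3), $W_{i,i+1}\le e^{\eta\sum_h\widehat A_i(s_h,a_h)}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E_s^{\pi_i}W_{i,i+1}^{1/\theta_i}\le2.\tag{4}$$

**Many updates.** The case $p=1$ is trivial, so assume $0<\sum_i\theta_i<1$. For any function $f\ge0$ of the rollout, Hölder's inequality and (4) give
$$\tfrac12\mathbb E_s^{\pi_{i+1}}f\le\Big(\tfrac12\mathbb E_s^{\pi_i}f^{1/(1-\theta_i)}\Big)^{1-\theta_i}.$$
Let $\alpha=\prod_{i=j}^{k-1}(1-\theta_i)$. Iterating, we get $\frac12\mathbb E_s^{\pi_k}f\le(\frac12\mathbb E_s^{\pi_j}f^{1/\alpha})^\alpha$.

Put $q=1/(1-\alpha)$ and take $f=W_{j,k}^{q-1}\mathbf 1\{W_{j,k}\le t\}$. Both expectations then equal $X=\mathbb E_s^{\pi_j}[W_{j,k}^q\mathbf 1\{W_{j,k}\le t\}]$, which is finite. Hence $X/2\le(X/2)^\alpha$, and so $X\le2$. Let $t\to\infty$. Since $q\ge1/\sum_i\theta_i\ge p$, Jensen's inequality proves Theorem 1. ∎

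### 5.2 Growth of the window (Proof of Theorem 2)

We adapt the $1/k$ convergence argument of Agarwal et al. (2021) to inexact critics. The useful point is that critic errors violate monotone improvement only at second order.

**Lemma 7 (Approximate improvement).** *At every state,*
$$\eta A_i(s,\pi_{i+1})\ge\max\{D_i(s),D_i'(s)\}-\tfrac12\eta^2e_i(s)^2.$$

*Proof.* Averaging (3) over $\pi_{i+1}$ gives $\eta\widehat A_i(s,\pi_{i+1})=D_i+D_i'$. Replacing $\widehat A_i$ by $A_i$ changes the left side by at most
$$\eta e_i\|\pi_{i+1}-\pi_i\|_1\le\tfrac12\eta^2e_i^2+\tfrac12\|\pi_{i+1}-\pi_i\|_1^2.$$
By Pinsker's inequality, the last term is at most $\min\{D_i,D'_i\}$. ∎

**Lemma 8 (Last iterate).** *Under the hypotheses of Theorem 2, for all $k<K$ and all $s$,*
$$\eta\sum_{i\le k}(V^\star-V_i)(s)\le\nu-\frac H2,\qquad \eta G_k\le\frac\nu{k+1}.$$

*Proof.* We have $\eta\zeta_i\le1/K$. Insert Lemma 7 in (1), and keep the nonnegative term $D_i$ only at the first time step. This gives
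$$\eta(V_{i+1}-V_i)(s)\ge D_i(s)-\frac H{2K^2}.\tag{5}$$
Hence $\sum_{i\le k}D_i(s)\le\eta H+H/(2K)\le3/2$.

Now sum (3) over $i\le k$. The logarithms telescope to at most $\ln|\mathcal A|$, and the critic errors contribute at most $2$. So for every action,
$$\eta\sum_{i\le k}A_i(s,a)\le\ln|\mathcal A|+\tfrac72.$$
Applying (1) with an optimal policy gives the first claim.

By (5), $\eta(V^\star-V_k)\le\eta(V^\star-V_i)+(k-i)H/(2K^2)$ for $i\le k$. Summing over $i$ gives $(k+1)\eta G_k\le\nu-H/2+H/4$. ∎

Lemma 8 and the bound $2\sqrt H\eta\zeta_i\le2\sqrt H/K$ give $\theta_i\le4\nu/(i+1)$. Therefore $\sum_{i=j}^{k-1}\theta_i\le4\nu(k-j)/(j+1)$, and Theorem 1 applies throughout the stated window.

Consecutive collection times $j<j'$ satisfy $j'+1\ge(1+\frac1{4p\nu})(j+1)$. Since $\ln(1+\frac1{4p\nu})\ge\frac1{5p\nu}$, there are at most $1+5p\nu\ln K$ of them. ∎

### 5.3 Sample complexity analysis (Proof of Theorem 5)

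For a large universal constant $c$, choose
$$\eta=\frac\epsilon{4BH^3},\qquad K=\Big\lceil\frac{8H\ln|\mathcal A|}{\eta\epsilon}\Big\rceil,\qquad\xi=\frac1{10BH\eta K},$$
$$\ell=\Big\lceil H\ln\frac1\xi\Big\rceil,\qquad n=\Big\lceil\frac c{\xi^2}\Big(d\ln\frac{BK\ell}\xi+\ln\frac K\delta\Big)\Big\rceil.$$

**Concentration.** Future iterates depend on the stored batch. As in Zanette et al. (2021), we handle this with a bound that is uniform over the policy parameter $v$. All iterates satisfy $\|v_k\|_2\le2K\sqrt B$, and $\omega$ is $4\ell\sqrt B$-Lipschitz in $v$.

Take a net of this ball with radius $\xi/(16\ell\sqrt B)$ and at most $(1+64BK\ell/\xi)^d$ points. Take also a $\frac12$-net of the unit sphere with at most $5^d$ points. Each batch is i.i.d. given the past. The weights lie in $[0,2]$, and the summands of $\widehat w$ have norm at most $2H\sqrt B$.

Apply Hoeffding's inequality with a union bound over both nets and at most $K$ batches. With probability at least $1-\delta$, for every batch and every $v$ in the ball,
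$$|\overline\omega-\mathbb E\omega|\le\xi,\qquad\|\widehat w-\mathbb E\widehat w\|_2\le H\sqrt B\,\xi,\tag{6}$$
where $\overline\omega$ is the batch average. We work on this event.

**Critic accuracy.** Let $W\ge\omega$ be the unclipped weight in step 1. It satisfies $\mathbb E[W\mid T]=1$, and using it in step 3 would give mean $w^{\pi_k}$.

If the test passes, then $\mathbb E(W-\omega)\le4\xi$ by (6). For a fresh batch, $\mathbb E(W-\omega)=\gamma^\ell\le\xi$. In both cases the bias of $\widehat w_k$ has norm at most $4H\sqrt B\xi$. Thus
$$\|\widehat Q_k-\phi^\top w^{\pi_k}\|_\infty\le5BH\xi=\frac1{2\eta K}.\tag{7}$$

**Performance.** Since $\|w^{\pi_k}\|_2\le H$, (7) gives $|\widehat Q_k|\le2\sqrt BH$. Hoeffding's lemma then gives $D_k\le2\eta^2BH^2$. For any policy $\pi$,
$$\mathbb E_{s\sim d^{\widetilde\pi}_{s_0}}|\phi^\top w^{\pi_k}-Q_k|(s,\pi)\le\sqrt{2|\mathcal A|\mathcal E_k}.$$
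Combining these bounds with (1), (3) and (7), the average suboptimality is at most
$$\frac{H\ln|\mathcal A|}{\eta K}+2\eta BH^3+\frac H{\eta K}+2H\sqrt{2|\mathcal A|\mathcal E}\ \le\ \epsilon+2H\sqrt{2|\mathcal A|\mathcal E}.$$

**Number of batches.** Let $p=\log_2(4/\xi)$. Theorems 1 and 2 are deterministic statements about a sequence of critics, so they apply to the realized run. The weight $W$ is either $1$ or the weight of a rollout from $s_2$. Within their windows we therefore have $\mathbb EW^p\le2$, and
$$1-\mathbb E\omega\le\gamma^\ell+\mathbb E(W-2)_+\le\xi+2^{1-p}\,\mathbb EW^p\le2\xi.$$
By (6), the test passes throughout these windows.

In every MDP, $\zeta_i\le3\sqrt BH$ and $\theta_i\le6\eta\sqrt BH^{3/2}$. Theorem 1 then bounds the number of batches by $1+6p\eta K\sqrt BH^{3/2}$. Under the additional assumption of Theorem 5, (7) gives $\zeta_i\le1/(\eta K)$, and Theorem 2 bounds it by $1+5p\nu\ln K$. ∎

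## 6. Discussion

With an accurate critic, softmax policy optimization slows down as it improves, and its data last correspondingly longer. A fixed reuse window is needed only to guard against critic errors. Theorem 3(b) shows that such errors can shorten the window while contributing nothing to the transfer error.

We have not improved the sample complexity of the full COPOE algorithm. During exploration its critic is accurate only up to a state-dependent bonus, so Theorem 2 does not apply. Theorem 4(a) accommodates errors of this kind. Using it would require a pooled estimator that handles the dependence of the mixture on the data, which we leave open.

## Appendix A. Additional Related Literature

Our two rates have counterparts in simulated annealing. Geometric cooling schedules have length roughly linear in the log-size of the configuration space (Bezáková et al., 2008). Adaptive schedules achieve roughly its square root (Štefankovič et al., 2009). The analogy is close because the continuous-time limit of (2), with exact critics, follows the entropy-regularized optimal policies (Müller and Çaycı, 2024). The annealing proofs rely on a one-parameter exponential family. With random transitions, discrete steps or inexact critics, the trajectory laws need not form such a family.

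Lemma 6 has the form of Khasminskii's (1959) lemma for nonnegative additive functionals, but it concerns a signed sum. The Hölder step in Section 5.1 is the weak triangle inequality for Rényi divergences (see Mironov, 2017). Convergence with inexact critics is also studied by Xiao (2022). The quantity $\sum_\tau\max_kP_k(\tau)$ in Appendix C is a Shtarkov sum, and the potential argument applied to it follows Xie et al. (2023).

## Appendix B. Lower Bounds on the Window (Proof of Theorem 3)

### B.1 Exact critics

We build a state whose best action looks poor at first, because the policy has not yet learned what to do afterwards. Its probability becomes exponentially small and then recovers abruptly at a chosen iteration.

**Construction.** Write $N=|\mathcal A|$. There is an absorbing state $z$, where action 1 pays $1$ and all other actions pay $0$. For each $k\in[k_0,K)$ there is a state $x_k$ with zero reward. From $x_k$, action 1 leads to $z$. Every other action leads to an absorbing state with constant reward $1-\Delta_k$.

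Let $f(t)=\ln(1+(N-1)e^{-t})$ and $u_i=1-\pi_i(1|z)$. The action gap at $z$ is always $1$, so $1-u_i=e^{-f(\eta i)}$ and $u_i=-f'(\eta i)$. As $-f'$ is decreasing,
$$\eta\sum_{i<k}u_i\ge\ln N-f(\eta k),\qquad\eta\sum_{i\ge j}u_i\le\eta+f(\eta j).\tag{8}$$
Define
$$U_j=\ln(N-1)+\gamma H\eta\sum_{i<j}u_i,\qquad\Delta_k=\frac{U_k}{\gamma H\eta k}.$$
For $k\ge k_0$, (8) gives $0\le\Delta_k\le(2\ln N+\eta)/(\eta k)\le1$. Also $f(\eta k)\le1/(4NH^2)$, and therefore $U_k\ge\frac13H\ln N$.

At iteration $i$, the action gap at $x_k$ is $\gamma H(\Delta_k-u_i)$. So the log-odds of action 1 at $x_k$ under $\pi_j$ are
$$\Lambda_j=U_k\,j/k-U_j,$$
and in particular $\Lambda_k=0$.

**The window.** Suppose that $j$ serves $k$ at level $C$. Consider rollouts from $z$ that use only action 1. Their contribution to the second moment is a geometric series with ratio $\gamma(1-u_k)^2/(1-u_j)$. This ratio must be below one, so
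$$f(\eta j)<2f(\eta k)+\ln(1/\gamma)\le\frac2{\gamma H}.$$
By (8), both $U_j$ and $U_k$ lie in $[U_\infty-3,U_\infty]$.

Next consider rollouts from $x_k$. Apply Jensen's inequality conditionally on whether the first action is 1. This gives
$$C\ge\tfrac14(2+e^{\Lambda_j}+e^{-\Lambda_j})\ge\tfrac14e^{|\Lambda_j|}.$$
Hence $U_k|j/k-1|\le\ln(4C)+3$, which implies $|j-k|\le xk$.

**Counting.** Let $x\le1/2$. The iterates $k\ge k_0$ served by a given $j$ lie in $[j/(1+x),\,j/(1-x)]$. The sum of $1/k$ over them is at most $1/k_0+\ln\frac{1+x}{1-x}\le4x$. Since $\sum_{k_0\le k<K}1/k\ge\ln(K/k_0)$, at least $\ln(K/k_0)/(4x)$ iterates are needed. ∎

### B.2 Errors away from the optimal policy

At $s_0$ both actions have reward zero. One leads to an absorbing state with reward $1$. The other leads to a uniformly random absorbing state $y_m$, $0\le m<K$, where both actions pay $1/2$. The critic is exact, except that for $i\ge m$ it reports $H/2+\zeta$ and $H/2-\zeta$ for the two actions at $y_m$.

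Given $j$ and $k$, consider the state $y_{\min\{j,k\}}$. One of the two policies is uniform there. The other has probabilities $(1\pm t)/2$, where $t=\tanh(\eta\zeta|j-k|)$. The second moment of the one-step ratio is $1+t^2$ or $1/(1-t^2)$, so it is at least $1+t^2$.

A finite second moment for the rollout requires $\gamma(1+t^2)<1$, that is, $t^2<1/(\gamma H)\le1/2$. In this range $\operatorname{artanh}t\le2t$. Therefore $\eta\zeta|j-k|\le2/\sqrt{\gamma H}\le3/\sqrt H$. ∎

## Appendix C. Mixtures of Iterates (Proof of Theorem 4)

### C.1 Upper bound

Let $\bar V_k=\mathbb E_{\rho_0}V_k$. The chain rule, Lemma 7 and (1) give
$$\mathrm{KL}(P_{k+1}\|P_k)=H\,\mathbb E_{s\sim d_{\rho_0}^{\pi_{k+1}}}D_k'(s)\le\eta(\bar V_{k+1}-\bar V_k)+\tfrac12H\eta^2\sigma_k^2.$$
Summation by parts gives
$$\sum_{k<K}(k+1)(\bar V_{k+1}-\bar V_k)=\sum_{k<K}(\bar V_K-\bar V_k)\le R.$$
Let $F(\tau)=\max_{k\le K}P_k(\tau)$, so that $F\le P_0+\sum_{k<K}(P_{k+1}-P_k)_+$. By the Pinsker and Cauchy–Schwarz inequalities,
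$$\sum_\tau F(\tau)\le1+\sum_{k<K}\sqrt{\tfrac12\mathrm{KL}(P_{k+1}\|P_k)}\le1+\sqrt{\frac{\ln(eK)}2\sum_{k<K}(k+1)\,\mathrm{KL}(P_{k+1}\|P_k)}\le S.$$

**A single mixture.** For a probability vector $\alpha$ with positive entries, let $c_k(\alpha)=\chi(P_k,\sum_i\alpha_iP_i)$. These functions are finite and convex, and $\sum_k\alpha_kc_k(\alpha)\le\sum_\tau F(\tau)\le S$.

Suppose that $\max_kc_k(\alpha)\ge S+1$ for every such $\alpha$. By the separating hyperplane theorem, some probability vector $\beta$ has $\sum_k\beta_kc_k(\alpha)\ge S+1$ for every such $\alpha$. But if $\alpha\ge(1-t)\beta$ coordinatewise, this sum is at most $S/(1-t)$. For small $t>0$ this is a contradiction.

**Uniform mixtures.** Fix $\tau$ and let $X_k=\sum_{i\le k}P_i(\tau)$. We bound $\sum_kP_k(\tau)^2/X_k$. The terms with $X_{k-1}<F(\tau)$ are each at most $P_k(\tau)$, so they total at most $2F(\tau)$. Each later term is at most $F(\tau)\ln(X_k/X_{k-1})$, so these total at most $F(\tau)\ln(K+1)$. Summing over $\tau$ proves the second claim.

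Finally, under the hypotheses of Theorem 2, Lemma 8 gives $\eta R\le\nu-H/2$, and the term involving $\sigma_k$ is at most $H/2$. ∎

### C.2 Lower bound

**Construction.** Let $h_0=\lfloor H/2\rfloor$ and $m=\lfloor Lh_0/J\rfloor\ge3600$. Regardless of the actions, the MDP moves along a path of $h_0$ states and is then absorbed. Rollouts start at the first state of the path.

Identify actions with strings in $\{0,1\}^L$, so that the path has $Lh_0$ bit positions. For each $l=1,\dots,J$, give $m$ of these positions the cost $\delta_l=2^{-l}/L$. The remaining positions cost zero. The reward of an action is one minus the total cost of its nonzero bits.

Put $t=\eta k$. Under $\pi_k$ the bits are independent, and a bit of cost $\delta$ equals one with probability $1/(1+e^{t\delta})$.

**A separating statistic.** The event $T\ge h_0$ has probability at least $1/2$. Given this event, let $X$ be the total cost along the path and let $M(t)$ be its mean. Its variance is
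$$-M'(t)=\frac m{t^2}\sum_{l=1}^J\varphi(t\delta_l),\qquad\varphi(y)=\frac{y^2e^y}{(1+e^y)^2}.$$
Let $I=[2L,2^{J+1}L]$. For $t\in I$, some $t\delta_l$ lies in $[1,2]$, where $\varphi\ge1/6$. The bound $\varphi(y)\le\min\{y^2/4,\,y^2e^{-y}\}$ shows that the dyadic sum is at most $3$. Thus
$$\frac m{6t^2}\le-M'(t)\le\frac{3m}{t^2}\qquad(t\in I).$$
By Chebyshev's inequality, the event $E_t=\{T\ge h_0,\ |X-M(t)|\le\sqrt{6m}/t\}$ has $P_k(E_t)\ge1/4$.

**Packing.** Let $x=60/\sqrt m\le1$. If $t,t'\in I$ and $t'\ge(1+x)t$, then
$$M(t)-M(t')\ge\frac{mx}{12t}>\frac{2\sqrt{6m}}t,$$
so $E_t$ and $E_{t'}$ are disjoint.

Since $\eta\le xt$ on $I$, we can choose multiples of $\eta$ in $I$ whose successive ratios lie in $[1+x,1+2x]$. This gives at least $N_0=\lfloor J\ln2/(2x)\rfloor$ disjoint events. If $N_0\ge1$, any law $\mu$ gives one of them probability at most $1/N_0$. For the corresponding iterate,
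$$\chi(P_k,\mu)\ge\frac{P_k(E_t)^2}{\mu(E_t)}\ge\frac{N_0}{16}.$$
Since $\chi\ge1$ always, the maximum is at least a universal constant times $J\sqrt m$, which is $\Omega(\sqrt{HLJ})$. ∎
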